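# Sharp Rates of Finite Adaptability for Quadratic Optimization with One Quadratic Constraint under Data Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a non-convex quadratic problem with uncertain data, a single robust decision may fall short of the optimistic dual value. We ask how close one can get by preparing $K$ decisions and choosing among them once the data are known. We consider one quadratic constraint and data that depend affinely on a parameter in a compact convex set. We assume a robust Slater point and, in every scenario, a positive definite Lagrangian Hessian for some multiplier.

When the cost and the constraint are perturbed independently, the error is $O(\sqrt{k+1}/K)$, where $k$ counts only the uncertain directions of the two matrices. Both orders are sharp. For the homogeneous problem with one interval in the cost and one in the constraint, two decisions give error zero. When the two functions share parameters and the uncertainty set is semialgebraic, the error is $O(K^{-2/3})$, with a constant depending on the instance. This exponent is also sharp. No convexity of a joint range is assumed.

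## 1. Introduction

This paper studies what remains of robust duality when the duality gap is positive. A robust decision is fixed before the data are known. Often, however, a short list of decisions can be prepared instead: an operator may have a few approved settings of a machine and select one when the load is observed. We call such a list a *menu*.

Beck and Ben-Tal [3] showed that, for suitable convex problems, the robust value equals the value of the optimistic dual. Jeyakumar and Li [10] studied non-convex quadratic problems with one constraint under interval uncertainty. Barro, Sanogo, Zongo and Traoré [1] let the cost be uncertain as well. They derive strong duality from the assumption that four quadratic forms have a convex joint range. Without that assumption there can be a gap. By the S-lemma [14], the optimistic dual value is still, under mild regularity, the worst-case cost of someone who decides with full information. Strong duality therefore says that a menu of size one is as good as full information. This suggests our question: *when one decision does not reach the optimistic dual value, how many are needed?*

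Menus were introduced by Bertsimas and Caramanis [4] under the name of finite adaptability. If only the cost depends on the $p$ uncertain parameters, $p+1$ decisions are enough in many settings; see Hanasusanto, Kuhn and Wiesemann [9], Buchheim and Kurtz [5], Subramanyam, Gounaris and Wiesemann [17], and Kurtz [12] for nonlinear costs. Uncertain constraints are harder. All feasible decisions may be needed [9], and menus of polynomial size may be poor when there are many constraints [7]. Convergence results are given in [11, 15]. The standard construction, a grid in the uncertainty set, has a mesh of order $K^{-1/p}$. We know of no earlier sharp rate for non-convex quadratic problems.

Our results hold under the hypotheses (H₁) and (H₂) of Section 2. Let $r$ be the largest integer with $r(r+1)/2\le k+1$.

- If the cost and the constraint are perturbed independently, there are $r$ concurrent lines on which every scenario has a feasible point costing at most the optimistic dual value. This gives the error $O(r/K)$, which is sharp in both $r$ and $K$.
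- If only one of the two functions is uncertain, $r+1$ decisions give error zero. This number grows like $\sqrt{2k}$, whatever the number of uncertain linear terms.
- In the model of [1], two decisions give error zero in the homogeneous case. In the non-homogeneous case the worst-case error has order exactly $1/K$. The feature that [1] adds to [10], uncertainty in both functions, is thus what makes finite menus inexact.
- If the functions share parameters and the uncertainty set is semialgebraic, the sharp worst-case order is $K^{-2/3}$. The exponent does not deteriorate with the number of variables or parameters.

Section 2 describes the model, and Section 3 develops an S-procedure on lines. Section 4 treats independent uncertainty, in the homogeneous and then the non-homogeneous case. Section 5 treats shared uncertainty. Section 6 gives the examples that prove sharpness, and Section 7 concludes. No result of [1] is used in the proofs.

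## 2. Uncertain Quadratic Optimization Problem Model

We write $\mathbb S_n$ for the real symmetric $n\times n$ matrices, $\langle A,S\rangle=\operatorname{tr}(AS)$, $|x|$ for the Euclidean norm and $\|A\|$ for the operator norm.

Let $\mathcal U\subset\mathbb R^p$ be nonempty, compact and convex. For each *scenario* $\xi\in\mathcal U$, consider

$$\min_{x\in\mathbb R^n}\ f_\xi(x)=x^TA_\xi x+a_\xi^Tx+\alpha_\xi\quad\text{s.t.}\quad g_\xi(x)=x^TB_\xi x+b_\xi^Tx+\beta_\xi\le0, \tag{QCQP}$$

where $A_\xi,B_\xi\in\mathbb S_n$ and all coefficients are affine in $\xi$. The *optimistic dual value* is

$$V^*=\sup_{\xi\in\mathcal U,\ \lambda\ge0}\ \inf_{x\in\mathbb R^n}\ \big(f_\xi(x)+\lambda g_\xi(x)\big).$$

**Definition 1.** A point $x$ *serves* $\xi$ at level $t$ if $g_\xi(x)\le0$ and $f_\xi(x)\le t$. A set serves $\xi$ if one of its points does. We denote by $V_K$ the infimum of the levels at which some set of at most $K$ points serves every scenario.

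Thus $V_1$ is the robust value, and weak duality gives $V_1\ge V_2\ge\dots\ge V^*$.

Let $k_A$ and $k_B$ be the dimensions of the affine hulls of $\{A_\xi\}$ and $\{B_\xi\}$. We put

$$k=k_A+k_B,\qquad r=\max\{j\in\mathbb N: j(j+1)/2\le k+1\},$$

so that $1\le r\le\sqrt{2k+2}$. The uncertainty is *independent* if $\mathcal U=\mathcal U'\times\mathcal U''$, with $f_\xi$ depending only on the first factor and $g_\xi$ only on the second. The problem is *homogeneous* if $a_\xi=b_\xi=0$.

In the model of [1], each of $A,B,a,b$ runs over its own segment. It has independent uncertainty, $k_A,k_B\le1$ and $r\le2$.

Throughout the paper we assume:

**(H₁)** There are $x_0\in\mathbb R^n$ and $\sigma>0$ such that $g_\xi(x_0)\le-\sigma$ for all $\xi\in\mathcal U$.

**(H₂)** For each $\xi\in\mathcal U$ there is $\lambda\ge0$ such that $A_\xi+\lambda B_\xi\succ0$.

For instance, (H₂) holds for arbitrary costs if all $B_\xi\succ0$. Put $t_0=\max_\xi f_\xi(x_0)$ and $\Delta=t_0-V^*$. The hypotheses give $-\infty<V^*\le V_1\le t_0$.

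**Lemma 1.** *The points that serve at least one scenario at level $t_0$ form a bounded set.*

**Proof.** By (H₂) and compactness, there are $c>0$ and a finite set of multipliers such that every $\xi$ satisfies $A_\xi+\lambda B_\xi\succeq cI$ for one of them. A point serving $\xi$ then satisfies $t_0\ge f_\xi(x)+\lambda g_\xi(x)\ge c|x|^2-c'(1+|x|)$, with $c'$ independent of $\xi$. ∎

Let $D$ be a closed ball of radius $R$ containing this set. Let $L_f$ and $L_g$ be Lipschitz constants on $D$ for all $f_\xi$ and all $g_\xi$, respectively. We put

$$\Gamma=R\,(L_f+L_g\Delta/\sigma).$$

A *lottery* is a finitely supported probability distribution on $\mathbb R^n$. Its *moment pair* is $Z=(\mu,X)=(\mathbb E\,x,\ \mathbb E\,xx^T)$, and its covariance is $S=X-\mu\mu^T$. The moment pairs form the closed convex set $\mathcal M=\{(\mu,X):X\succeq\mu\mu^T\}$. We write $\delta_x=(x,xx^T)$. If $h$ is a quadratic function with matrix $H$, its expectation is

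$$h[Z]=h(\mu)+\langle H,S\rangle, \tag{1}$$

which is an affine function of $Z$.

## 3. Quadratic Forms and S-procedures on Lines

We use the minimax theorem for a continuous function that is affine in each variable, on two convex sets of which one is compact. We also need the following two results.

**Theorem 1 (Barvinok [2], Pataki [13]).** *If a set of positive semidefinite matrices is defined by $m$ linear equations, then the rank $\rho$ of each of its extreme points satisfies $\rho(\rho+1)/2\le m$.*

**Proposition 1 (Sturm and Zhang [16]).** *If $S\succeq0$ has rank $\rho$ and $\langle C,S\rangle=0$, then $S=\sum_{i=1}^\rho d_id_i^T$ with $d_i^TCd_i=0$ for all $i$.*

The next lemma is a form of the classical S-lemma in one variable.

**Lemma 2.** *Let $h_1,h_2$ be polynomials of degree at most two in $s\in\mathbb R$, at least one of which has a positive coefficient of $s^2$. For every lottery on $\mathbb R$ there is $s$ with $h_j(s)\le\mathbb E\,h_j$ for $j=1,2$.*

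**Proof.** We may assume that the lottery has mean zero. Let $\tau$ be its variance. If $\tau=0$, take $s=0$. Otherwise write
$$h_j(s)-\mathbb E\,h_j=\ell_j(s,\,s^2-\tau),$$
where $\ell_1,\ell_2$ are linear forms on $\mathbb R^2$. Choose a nonzero $(y,z)\in\ker\ell_1$, with its sign such that $\ell_2(y,z)\le0$. By hypothesis, it is not a positive multiple of $(0,1)$. Hence $t^2y^2-tz-\tau=0$ has a root $t>0$. For $s=ty$ we get $(s,s^2-\tau)=t(y,z)$, which gives the result. ∎

**Lemma 3.** *For every $S\succeq0$ there is $S'\succeq0$ of rank at most $r$ such that, for all $\xi\in\mathcal U$,*
$$\langle A_\xi,S'\rangle\le\langle A_\xi,S\rangle,\qquad \langle B_\xi,S'\rangle=\langle B_\xi,S\rangle.$$

**Proof.** Fix $\xi_0\in\mathcal U$. Minimize $\langle A_{\xi_0},S'\rangle$ over the matrices $S'\succeq0$ satisfying
$$\langle A_\xi-A_{\xi_0},S'-S\rangle=0,\qquad\langle B_\xi,S'-S\rangle=0\qquad(\xi\in\mathcal U).$$
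These conditions amount to at most $k_A+k_B+1$ equations, and $S$ satisfies them. On the feasible set, the objective differs by a constant from $\langle A_{\xi_0}+\lambda B_{\xi_0},S'\rangle$, with $\lambda$ from (H₂). The minimizers therefore form a nonempty compact face. Any extreme point of this face has the required properties, by Theorem 1. ∎

We say that $x$ *dominates* $Z$ in scenario $\xi$ if $f_\xi(x)\le f_\xi[Z]$ and $g_\xi(x)\le g_\xi[Z]$. In the next theorem, the lines are chosen before the scenario.

**Theorem 2 (S-procedure on lines).** *Let $Z=(\mu,X)\in\mathcal M$.*

*(i) There are at most $r$ lines through $\mu$ whose union contains, for every scenario, a point dominating $Z$.*

*(ii) Let $T$ be a finite set, and choose a line containing $x$ and $x'$ for each $(x,x')\in T^2$. If $Z$ comes from a lottery on $T$, then the union of these lines contains, for every scenario, a point dominating $Z$.*

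**Proof.** By (H₂), Lemma 2 applies to the restrictions of $f_\xi$ and $g_\xi$ to any line.

(i) Apply Lemma 3 to the covariance $S$, and write $S'=\sum_{i=1}^\rho d_id_i^T$ with $\rho\le r$ and $d_i\neq0$. If $S'=0$, then $\mu$ dominates $Z$ in every scenario, by (1). Otherwise take the lines $\mu+\mathbb Rd_i$.

Fix $\xi$, and put $\pi_i=d_i^TA_\xi d_i$ and $\gamma_i=d_i^TB_\xi d_i$. Consider the linear program
$$\min\Big\{\sum_i\tau_i\pi_i\ :\ \tau\ge0,\ \sum_i\tau_i\gamma_i=\sum_i\gamma_i\Big\}.$$
The vector $(1,\dots,1)$ is feasible. The objective is bounded below, because $\pi_i+\lambda\gamma_i>0$ for the multiplier in (H₂). There is only one equation, so some optimal solution has at most one nonzero entry. Thus, for some $i$ and some $\tau\ge0$,
$$\tau\pi_i\le\langle A_\xi,S\rangle,\qquad\tau\gamma_i=\langle B_\xi,S\rangle.$$
By (1), the fair lottery on $\mu\pm\sqrt\tau\,d_i$ has $\mathbb Ef_\xi\le f_\xi[Z]$ and $\mathbb Eg_\xi=g_\xi[Z]$. Apply Lemma 2 on $\mu+\mathbb Rd_i$.

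(ii) Fix $\xi$, and minimize $\mathbb Ef_\xi$ over the lotteries on $T$ with $\mathbb Eg_\xi=g_\xi[Z]$. This linear program has two equations, so some optimal lottery has at most two atoms. Apply Lemma 2 on the chosen line containing them. ∎

Lines are converted into menus as follows.

**Lemma 4.** *Let $t\le t_0$, and let $M\ge1$ be an integer. Suppose that a union of $\ell$ lines contains, for every $\xi$, a point with $f_\xi\le t$ and $g_\xi\le-L_gR/M$. Then $V_{\ell M}\le t+L_fR/M$.*

**Proof.** These points lie in $D$, and each line meets $D$ in a segment of length at most $2R$, if at all. Cut each segment into $M$ equal pieces and take the midpoints as the menu. Each of the given points is within distance $R/M$ of a midpoint, and the Lipschitz bounds give the result. ∎

## 4. Menus under Independent Uncertainty

We begin with a standard consequence of convex duality: a lottery attains $V^*$ if the constraint is only required on average.

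**Proposition 2.** *Under independent uncertainty, the supremum defining $V^*$ is attained, and there is $Z\in\mathcal M$ such that*
$$f_\xi[Z]\le V^*,\qquad g_\xi[Z]\le0\qquad\text{for all }\xi\in\mathcal U. \tag{2}$$

**Proof.** The functions $F(Z)=\max_\xi f_\xi[Z]$ and $G(Z)=\max_\xi g_\xi[Z]$ are convex and continuous. The set $\{Z\in\mathcal M:F\le t_0,\ G\le0\}$ is closed and contains $\delta_{x_0}$. It is bounded, by (1) applied to a function $f_\xi+\lambda g_\xi$ from (H₂). So $F$ attains its minimum $t^*$ over $\{G\le0\}\cap\mathcal M$ at some $Z$.

Since $G(\delta_{x_0})<0$, there is $\bar\lambda\ge0$ with $F+\bar\lambda G\ge t^*$ on $\mathcal M$. Independence gives $F+\bar\lambda G=\max_\xi(f_\xi+\bar\lambda g_\xi)[\,\cdot\,]$. By the minimax theorem, some $\bar\xi$ satisfies $(f_{\bar\xi}+\bar\lambda g_{\bar\xi})[\,\cdot\,]\ge t^*$ on $\mathcal M$, and in particular at every $\delta_x$. Thus $V^*\ge t^*$.

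Conversely, $\inf_x(f_\xi+\lambda g_\xi)\le(f_\xi+\lambda g_\xi)[Z]\le t^*$ for all $\xi$ and $\lambda\ge0$. Hence $V^*=t^*$, and $(\bar\xi,\bar\lambda)$ is optimal. ∎

### 4.1 Homogeneous Case

The next proof uses Proposition 1 in the way that Ye and Zhang [18] use it for two homogeneous constraints.

**Theorem 3 (Exact menus).** *Assume (H₁), (H₂), independent uncertainty, a homogeneous problem and $k_B\le1$. Then a menu of at most $r$ points serves every scenario at level $V^*$. Its points can be chosen feasible for all scenarios.*

**Proof.** Take $Z=(\mu,X)$ as in (2) and apply Lemma 3 to $X$. Since there are no linear terms, we obtain $S\succeq0$ of rank $\rho\le r$ with
$$\langle A_\xi,S\rangle+\alpha_\xi\le V^*,\qquad\langle B_\xi,S\rangle+\beta_\xi\le0\qquad(\xi\in\mathcal U). \tag{3}$$
If $S=0$, take the menu $\{0\}$. Suppose $S\ne0$.

Let $(\bar\xi,\bar\lambda)$ attain $V^*$, and put $\bar B=B_{\bar\xi}$ and $\bar H=A_{\bar\xi}+\bar\lambda\bar B$. Then $\bar H\succeq0$ and $\alpha_{\bar\xi}+\bar\lambda\beta_{\bar\xi}=V^*$. By (3), $\langle\bar H,S\rangle\le0$, so $\bar H$ vanishes on the range of $S$. With $\lambda$ from (H₂), it follows that $(\lambda-\bar\lambda)\,d^T\bar Bd>0$ for every nonzero $d$ in that range. Thus $\bar B$ is definite there.

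As $k_B\le1$, all $B_\xi$ lie in the span of $\bar B$ and one other matrix $B'$. Apply Proposition 1 with
$$C=B'-\frac{\langle B',S\rangle}{\langle\bar B,S\rangle}\,\bar B.$$
The numbers $c_i=d_i^T\bar Bd_i/\langle\bar B,S\rangle$ are positive and sum to one. The points $x_i=d_i/\sqrt{c_i}$ satisfy $x_i^TBx_i=\langle B,S\rangle$ for $B=\bar B$ and $B=B'$, hence for every $B=B_\xi$.

By (3), $g_\xi(x_i)\le0$ for all $i$ and $\xi$, and $\sum_ic_if_\xi(x_i)\le V^*$. So each scenario is served by some $x_i$. ∎

**Remark 1.** The number $r$ cannot be lowered. For $r\ge2$, minimize $-|x|^2+x^TCx$ over the unit ball of $\mathbb R^r$, where $C$ runs over a box that is a neighbourhood of $0$ in the traceless symmetric matrices. Here $k+1=r(r+1)/2$ and $V^*=-1$. Any $r-1$ points are orthogonal to some unit vector $w$. For a fixed small $\varepsilon>0$, the scenario $C=\varepsilon(I-rww^T)$ gives each feasible one a cost of at least $-1+\varepsilon$.

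### 4.2 Non-homogeneous Case

We now allow linear terms, and $k_B$ is arbitrary.

**Theorem 4 (Lines and menus).** *Assume (H₁), (H₂) and independent uncertainty.*

*(i) A union of at most $r$ concurrent lines serves every scenario at level $V^*$.*

*(ii) For every $K\ge r$,*
$$0\le V_K-V^*\le\frac{\Gamma}{\lfloor K/r\rfloor}.$$

*(iii) If $f_\xi$ or $g_\xi$ does not depend on $\xi$, then $V_{r+1}=V^*$.*

**Proof.** Let $Z$ be as in (2). Statement (i) follows from Theorem 2(i).

(ii) Put $M=\lfloor K/r\rfloor$ and $\eta=L_gR/(M\sigma)$. If $\eta>1$, then $V_K-V^*\le\Delta\le\eta\Delta\le\Gamma/M$. Otherwise, $Z_\eta=(1-\eta)Z+\eta\delta_{x_0}$ satisfies, for all $\xi$,
$$f_\xi[Z_\eta]\le V^*+\eta\Delta\le t_0,\qquad g_\xi[Z_\eta]\le-L_gR/M.$$
Apply Theorem 2(i) to $Z_\eta$, and then Lemma 4. This gives
$$V_K\le V^*+\eta\Delta+L_fR/M=V^*+\Gamma/M.$$

(iii) By Lemma 3 and (1), we may assume that the covariance of $Z=(\mu,X)$ has rank at most $r$. Then
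$$Y=\begin{pmatrix}X&\mu\\ \mu^T&1\end{pmatrix}\succeq0$$
has rank at most $r+1$. Let $h$ be the function that does not depend on $\xi$, and let $h'_\xi$ be the other one. Apply Proposition 1 to $Y$ and the matrix of the homogenization of $h-h[Z]$. This decomposes $Y$ using at most $r+1$ nonzero vectors $(d_i,t_i)\in\mathbb R^n\times\mathbb R$, and $\sum_i t_i^2=1$.

If $t_i\ne0$, the point $x_i=d_i/t_i$ satisfies $h(x_i)=h[Z]$. If $t_i=0$, the quadratic part of $h$ vanishes at $d_i$, so by (H₂) the quadratic part of $h'_\xi$ is positive at $d_i$. Discarding these positive terms gives
$$\sum_{t_i\ne0}t_i^2\,h'_\xi(x_i)\le h'_\xi[Z].$$
Hence, in every scenario, some $x_i$ dominates $Z$. ∎

**Corollary 1 (The interval model of [1]).** *In the model of [1], under (H₁) and (H₂), a union of at most two intersecting lines serves every scenario at level $V^*$, and $V_K-V^*\le\Gamma/\lfloor K/2\rfloor$ for $K\ge2$. In the homogeneous case, $V_2=V^*$.*

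**Proof.** Here $r\le2$ and $k_B\le1$. Apply Theorems 3 and 4. ∎

**Remark 2.** If the two matrices are certain, then $k=0$ and a single line is enough, however many parameters enter the linear terms.

## 5. Optimistic Dual Value under Shared Uncertainty

When a parameter enters both functions, a single pair $Z$ satisfying (2) need not exist. We replace it by a path of moment pairs, indexed by the weight given to the constraint. The sign-change argument below is a quantitative, one-dimensional version of the equilibrium argument of Gale [8].

We use two facts of semialgebraic geometry [6]. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function on an interval is continuous and monotone on each piece of a finite subdivision, the subdivision points being excluded.

**Theorem 5.** *Assume (H₁) and (H₂), and suppose that the compact convex set $\mathcal U$ is semialgebraic, for instance a polytope or an ellipsoid. Then there is a constant $c$, depending on the instance, such that*
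$$V_K-V^*\le c\,K^{-2/3}\qquad\text{for all }K\ge1.$$

**Proof.** We may assume $\Delta>0$. Put $\varphi_\xi=f_\xi-V^*$. Theorem 4(i), applied to the uncertainty set $\{\xi\}$, shows that each scenario is served at level $V^*$ by some point. That point lies in $D$.

*First step: a path of finite length.* Let $\mathcal M_D$ be the convex hull of $\{\delta_x:x\in D\}$. By Carathéodory's theorem, each of its elements comes from a lottery with at most $\kappa=(n+1)(n+2)/2$ atoms. In particular, $\mathcal M_D$ is compact and semialgebraic. So is
$$\mathcal G=\{(\theta,Z)\in[0,1]\times\mathcal M_D:\ ((1-\theta)\varphi_\xi+\theta g_\xi)[Z]\le0\ \text{ for all }\xi\in\mathcal U\}.$$
The fibre of $\mathcal G$ over each $\theta$ is convex. It is nonempty by the minimax theorem, since each single $\xi$ admits such a $Z$.

Choose a semialgebraic selection $\theta\mapsto Z(\theta)$. Its coordinates are bounded, and are continuous and monotone between finitely many subdivision points. Its one-sided limits therefore exist, and they lie in $\mathcal G$ because $\mathcal G$ is closed. At each interior subdivision point, join the two limits by a segment in the fibre. We obtain a continuous path in $\mathcal G$, of finite length $\Lambda$, along which $\theta$ is nondecreasing from $0$ to $1$.

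*Second step: approximation by chords.* Cut the path into $N$ arcs of equal length, with endpoints $(\theta_j,Z_j)$ for $0\le j\le N$. Let $L$ be a common Lipschitz constant of the affine maps $Z\mapsto(g_\xi-\varphi_\xi)[Z]$, and put $\varepsilon=L\Lambda^2/N^2$. We claim that for every $\xi$ there are $j<N$ and $Z\in[Z_j,Z_{j+1}]$ with
$$\varphi_\xi[Z]\le\varepsilon,\qquad g_\xi[Z]\le\varepsilon. \tag{4}$$

Put $e_j=(g_\xi-\varphi_\xi)[Z_j]$. Membership in $\mathcal G$ gives $\varphi_\xi[Z_j]\le-\theta_je_j$. If $e_0\le0$, then $g_\xi[Z_0]\le\varphi_\xi[Z_0]\le0$. If $e_N\ge0$, then $\varphi_\xi[Z_N]\le g_\xi[Z_N]\le0$.

In the remaining case, $e_j>0\ge e_{j+1}$ for some $j$. Choose $s\in[0,1]$ with $(1-s)e_j+se_{j+1}=0$, and put $Z=(1-s)Z_j+sZ_{j+1}$. Then
$$\begin{aligned}g_\xi[Z]=\varphi_\xi[Z]&\le-(1-s)\theta_je_j-s\theta_{j+1}e_{j+1}\\&=(\theta_{j+1}-\theta_j)(1-s)e_j\\&\le(\theta_{j+1}-\theta_j)(e_j-e_{j+1})\le\frac\Lambda N\cdot\frac{L\Lambda}N .\end{aligned}$$
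This proves (4).

*Third step: the menu.* Put $M=N^2$ and $\eta=(\varepsilon+L_gR/M)/\sigma$. Take $N$ so large that $\eta\le1$ and $\varepsilon+\eta\Delta\le\Delta$. Fix a lottery with at most $\kappa$ atoms for each $Z_j$. Let $T_j$ consist of $x_0$ and the atoms chosen for $Z_j$ and $Z_{j+1}$.

For $\xi$, $j$ and $Z$ as in (4), the pair $Z'=(1-\eta)Z+\eta\delta_{x_0}$ comes from a lottery on $T_j$, and
$$f_\xi[Z']\le V^*+\varepsilon+\eta\Delta\le t_0,\qquad g_\xi[Z']\le-L_gR/M.$$
The lines of Theorem 2(ii) depend only on $T_j$, so there are at most $(2\kappa+1)^2N$ of them in total. Lemma 4 gives
$$V_{(2\kappa+1)^2N^3}\le V^*+\varepsilon+\eta\Delta+L_fR/M=V^*+O(N^{-2}).$$
Since $V_K$ is finite and nonincreasing in $K$, the theorem follows. ∎

## 6. Examples

All the examples have interval uncertainty and $B_\xi\succ0$, so (H₂) holds. To bound $V^*$ from above we use the following observation: if a lottery has $\mathbb Eg_\xi\le0$, then $\inf_x(f_\xi+\lambda g_\xi)\le\mathbb Ef_\xi$ for all $\lambda\ge0$.

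### 6.1 The Model of [1]

One decision is not always enough in the homogeneous case. On $\mathbb R^2$, take
$$f=-|x|^2+u(x_1^2-x_2^2),\qquad g=|x|^2+2vx_1x_2-1,\qquad u,v\in[-\tfrac12,\tfrac12].$$
The menu $\{(1,0),(0,1)\}$ serves every scenario at level $-1$. The choice $u=v=0$, $\lambda=1$ then shows that $V_2=V^*=-1$. In polar coordinates,
$$V_1=-\max_\phi\frac{2-|\cos2\phi|}{2+|\sin2\phi|}=-\frac23 .$$

In the non-homogeneous case, it can happen that no finite menu is exact.

**Proposition 3.** *Let $n=1$, $f=-x^2+\omega x$ and $g=x^2+\varsigma x-1$, with $\omega,\varsigma\in[-1,1]$. Then $V^*=-1$, and $V_K-V^*\ge1/K$ for all $K\ge4$.*

**Proof.** Hypothesis (H₁) holds with $x_0=0$. The fair lottery on $\pm1$ gives $V^*\le-1$, and $\omega=\varsigma=0$, $\lambda=1$ gives equality.

Let $0\le\varepsilon\le1/4$. A point $x$ serves $(\omega,\varsigma)=(-s,s)$ at level $-1+\varepsilon$ exactly when $1-\varepsilon\le x^2+sx\le1$. This forces $|x|\ge1/2$, so $x$ serves a set of values of $s$ of length at most $2\varepsilon$. Covering $[-1,1]$ with $K$ such sets requires $\varepsilon\ge1/K$. ∎

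### 6.2 Sharpness of the Factor $r$

Let $m\ge1$, $n=m+2$ and $x=(z,y)\in\mathbb R^2\times\mathbb R^m$. Put
$$q(x)=(z_1^2-z_2^2,\ 2z_1z_2,\ |y|^2-|z|^2),\qquad h_s(x)=|x|^2+s^Tq(x),$$
where $s\in Q=[-\frac15,\frac15]^3$. We have $\sum_i|q_i(x)|\le(1+\sqrt2)|x|^2$ and $|q(x)|^2=|z|^4+(|x|^2-2|z|^2)^2\ge|x|^4/5$. Hence
$$\tfrac12|x|^2\le h_s(x)\le\tfrac32|x|^2,\qquad\max_i|q_i(x)|\ge\tfrac14|x|^2. \tag{5}$$

Let $S_0=\operatorname{diag}(\frac14I_2,\frac1{2m}I_m)$ and $\mathcal H=\{C\in\mathbb S_n:\langle C,S_0\rangle=0\}$. Then $\operatorname{tr}S_0=1$, and the matrices of $q_1,q_2,q_3$ lie in $\mathcal H$. Let $\mathcal C$ be a box that is a neighbourhood of $0$ in $\mathcal H$ and on which $\|C\|\le1$. Consider
$$f=-h_{s'}(x)+x^TCx,\qquad g=h_s(x)-1,\qquad(s',C,s)\in Q\times\mathcal C\times Q.$$

The uncertainty is independent, with $k_A=n(n+1)/2-1$ and $k_B=3$, so $r=n$. The moment pair $(0,S_0)$ and the zero scenario with $\lambda=1$ show that $V^*=-1$. We can take $x_0=0$, $\sigma=\Delta=1$, $R=\sqrt2$, $L_f=5\sqrt2$ and $L_g=3\sqrt2$. Thus $\Gamma=16$ for every $m$.

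**Proposition 4.** *For this problem and all sufficiently large $K$,*
$$\frac{r-2}{760\,K}\le V_K-V^*\le\frac{16}{\lfloor K/r\rfloor}.$$

**Proof.** The upper bound is Theorem 4(ii). For the lower bound, put $\varepsilon=m/(760K)$. Take $K$ so large that $19\varepsilon\le1/4$ and that $\mathcal C$ contains every $C\in\mathcal H$ with $\|C\|\le9\varepsilon$. Suppose that a menu $T$ of at most $K$ points serves every scenario at level $-1+\varepsilon$. Put
$$T_s=\{x\in T:\ 1-19\varepsilon\le h_s(x)\le1\}.$$

By (5), a point that belongs to some $T_s$ has $|x|^2\ge1/2$, and $|q_i(x)|\ge1/8$ for some $i$. For $s$ uniform in $Q$, it therefore belongs to $T_s$ with probability at most $19\varepsilon\cdot8\cdot\frac52=380\varepsilon$. Hence there is an $s$ for which $T_s$ has at most $380K\varepsilon=m/2$ points.

Let $P$ be the orthogonal projector onto the space of vectors $(0,y)$ orthogonal to $T_s$. Its rank is at least $m/2$, so $c=\langle P,S_0\rangle\in[\frac14,\frac12]$. The matrix
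$$C=3\varepsilon\,(I-P/c)$$
lies in $\mathcal H$ and has $\|C\|\le9\varepsilon$.

Let $x\in T$ serve the scenario $(s,C,s)$. Then $h_s(x)\le1$, so $|x|^2\le2$, and
$$h_s(x)\ge1-\varepsilon+x^TCx\ge1-19\varepsilon. \tag{6}$$
Thus $x\in T_s$. It follows that $Px=0$ and $x^TCx=3\varepsilon|x|^2\ge\frac32\varepsilon$. The first inequality in (6) now gives $h_s(x)>1$, a contradiction. ∎

**Remark 3.** This problem is homogeneous, so the restriction on $k_B$ in Theorem 3 cannot simply be dropped.

It also shows that the number of lines in Theorem 4(i) has the right order. Suppose that $\ell$ lines serve every scenario at level $-1$. Scale them by $\sqrt{1-6/M}$ and apply Lemma 4. This gives $V_{\ell M}\le-1+16/M$ for $M>6$, and Proposition 4 yields $\ell\ge(r-2)/12160$.

### 6.3 Sharpness of the Exponent 2/3

One shared parameter is enough to slow the convergence. Let $x=(y,z)\in\mathbb R^2$ and
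$$f=y(y-u)-u(z^2-1)+\omega z,\qquad g=(y-1)(y-u)+(1-u)(z^2-1)+\varsigma z,$$
with $u\in[\frac14,\frac34]$ and $\omega,\varsigma\in[-1,1]$. Hypothesis (H₁) holds with $x_0=(1,0)$.

**Proposition 5.** *For this problem, $V^*=0$, and $V_K\ge(16K)^{-2/3}$ for all $K\ge500$.*

**Proof.** In each scenario, the fair lottery on $(u,\pm1)$ has $\mathbb Ef=\mathbb Eg=0$. So $V^*\le0$.

Now consider the scenarios $\omega=-us$, $\varsigma=(1-u)s$, where $(u,s)$ runs over the rectangle $[\frac14,\frac34]\times[-1,1]$, of area one. With $h=z^2+sz-1$, we have
$$f=y(y-u)-uh,\qquad(1-u)f+ug=(y-u)^2. \tag{7}$$
Taking $\lambda=u/(1-u)$ gives $V^*=0$.

Suppose that $(y,z)$ serves such a scenario at a level $\varepsilon\le1/400$. The second identity in (7) gives
$$|y-u|\le\sqrt\varepsilon,\qquad0\le f\le\varepsilon.$$
The first identity then gives $h\ge-4\big(\frac45\cdot\frac1{20}+\frac1{400}\big)>-\frac14$, which forces $|z|\ge1/2$.

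For fixed $(y,z)$, the parameter $u$ is thus confined to an interval of length $2\sqrt\varepsilon$. For each such $u$, the cost $f$ is affine in $s$, with a slope of modulus $|uz|\ge1/8$. So $s$ is confined to an interval of length at most $8\varepsilon$. Each point therefore serves a part of the rectangle of area at most $16\varepsilon^{3/2}$. A menu of $K$ points that serves every scenario must satisfy $16K\varepsilon^{3/2}\ge1$.

Since $(16K)^{-2/3}\le1/400$ for $K\ge500$, the result follows. ∎

## 7. Conclusion

Under (H₁) and (H₂), we have determined how fast menus approach the optimistic dual value of a quadratic problem with one constraint. The worst-case error has order $\sqrt{k+1}/K$ for independent uncertainty, and order $K^{-2/3}$ for shared semialgebraic uncertainty. For the interval model of [1], the conclusion of strong duality survives in a modified form when joint-range convexity is dropped. The single robust solution is replaced by two points in the homogeneous case, and by two lines in the non-homogeneous case.

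Two questions remain open. Our constant in Theorem 5 depends on the length of a semialgebraic path, and we do not know whether the exponent $2/3$ holds for every compact convex uncertainty set. We also do not know the sharp rates for two non-convex constraints, where Lemma 2 has no direct analogue.
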